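\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\Tc}{\mathcal{T}_c}

\begin{document}

\title{Spectral Limits of Multinomial and Residual Resampling:
A Short Proof through the Expected Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song and Lam showed that one step of multinomial or residual resampling, applied
to $N$ particles in dimension $d\sim cN$, gives the second-moment matrix the
limiting spectrum $H\boxtimes\Tc(\nu)$. Here $H$ is the population spectrum and
$\nu$ is an explicit count law. We give a short proof that invokes no limit
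theorem for random matrices. A telescoping sum shows that $\log\det(I+yS)$ is
within $O(\sqrt d)$ of the logarithm of the expected determinant, using nothing
about the counts except their total. The coefficients of the expected
determinant factor exactly, and their consecutive ratios converge to the
product formula that characterizes the limit. One generating-function estimate
supplies both count laws. The argument needs no Poissonization coupling, matrix
truncation, fixed-point analysis or asymptotic freeness, and it treats general
populations without assuming Gaussian entries.
\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{esampling} replaces the weights of a particle ensemble by
random integer counts. When the dimension is comparable to the number of
particles, this changes the spectrum of the second-moment matrix at leading
order. The main result of Song and Lam~\cite{SL} identifies the new spectrum as
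\begin{equation}
  H\boxtimes\Tc(\nu),\qquad
  \nu_{\mathrm{multi}}=\operatorname{MixPoi}(\rho),\qquad
  \nu_{\mathrm{res}}=\mathcal{L}\big(K+\Poi(U)\big),
  \label{eq:framework}
\end{equation}
where $\rho$ is the limiting law of the scaled weights and $(K,U)$ has the
limiting law of their integer and fractional parts. This paper gives a simpler
proof. Theorem~\ref{thm:main} below contains the count-law, classification and
spectral theorems of~\cite{SL} (Theorems 7, 9--12 and 20 there), together with
the second-moment costs.

\subsection{Finite-sample results}

Fix the counts, place them on the diagonal of $D$, and let $S$ be the resampled
matrix. The random-matrix part of the proof consists of two facts, valid for
every $d$ and $N$. The elementary symmetric functions of the eigenvalues satisfy
\begin{equation}
  \E\,e_k(S)=\frac{k!}{N^k}\,e_k(\Sigma)\,e_k(D),
  \label{eq:mean}
\end{equation}
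where $\Sigma$ is the population matrix (Lemma~\ref{lem:mean}). Moreover,
$\log\det(I+yS)$ is close to $\log\E\det(I+yS)$ for $y>0$
(Lemma~\ref{lem:logdet}). The error is linear in the counts, which sum to $N$,
so large counts need no special treatment.

\subsection{High-dimensional limit}

A limiting spectrum can be read from the ratios of consecutive coefficients of
$\det(I+yS)$, or of any log-concave polynomial that approximates it on the
logarithmic scale (Lemma~\ref{lem:ratio}). By \eqref{eq:mean}, the ratios for
the expected determinant are $k/N$ times the product of the ratios for $\Sigma$
and $D$. In the limit this becomes the $S$-transform formula for
$H\boxtimes\Tc(\nu)$ (Lemma~\ref{lem:target}).

\subsection{Consequences}

The same product formula gives the zero mass and the first two moments of the
limit. Convergence of the empirical moments, for counts and eigenvalues alike,
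then follows from their expectations by Scheff\'e's argument. Their variances
are never computed.

\subsection{Relation to prior work}

In~\cite{SL} the count laws are proved by Poisson approximation, bounded
differences and collision counts, with a case distinction for residual
resampling. The sequel~\cite{SL2} uses Poissonization and the Efron--Stein
inequality. The spectral step in~\cite{SL} couples the counts to Poisson
variables, truncates them, applies Silverstein's theorem~\cite{Sil} to a
companion matrix, and removes the truncation by rank and continuity arguments.
General populations also require asymptotic freeness, which is the source of
the Gaussian assumption.

The limiting spectrum of a separable covariance matrix with non-Gaussian
entries is known~\cite{Zhang}, and El Karoui and Purdom~\cite{EKP} apply such
results to the bootstrap. Our contribution is therefore the proof. The
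shortest earlier proofs known to us use resolvents; see Pajor and
Pastur~\cite{PP} for weighted sums with identity population and
Yaskov~\cite{Yas} for the unweighted case. That method proves concentration of
the Stieltjes transform, derives an approximate equation for it, and identifies
the limit through uniqueness of the solution. For a separable model the
equation becomes a coupled system. Here the exact identity \eqref{eq:mean}
replaces the equation, its error terms and the uniqueness argument.

Each ingredient has precedents. Identity \eqref{eq:mean} is a classical
computation of Godsil--Gutman type~\cite{GG}. Expected determinants are used for
capacity bounds in~\cite{Gao} and underlie finite free probability~\cite{MSS}.
The column-by-column telescoping in Lemma~\ref{lem:logdet} follows
Barvinok~\cite{Bar}, whose bound loses a constant per column. Comparisons of
$\log\det$ with $\log\E\det$ by concentration of measure appear
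in~\cite{FRZ,Fri,CV}. For real-rooted polynomials, the link between coefficient
ratios and roots goes back to Van Assche, Fano and Ortolani~\cite{VFO}. Its
general form is due to Arizmendi, Fujie, Perales and
Ueda~\cite[Theorem~1.1]{AFPU} and to Jalowy, Kabluchko and
Marynych~\cite{JKM}. We prove the version we need by the classical maximal-term
argument~\cite{Val}; compare \cite[Remark~2.6]{JKM}. The negative correlation in
Lemma~\ref{lem:count} is a special case of~\cite{JP}. We have not found these
ingredients combined into a proof of a sample-covariance limit theorem.

\subsection{Notation}

For a positive semidefinite matrix $M$, let $\mu_M$ be its empirical spectral
law, and define
\[
  \det(I+yM)=\sum_{k\ge0}e_k(M)y^k,\qquad
  q_k(M):=\frac{e_k(M)}{e_{k-1}(M)}\quad(k\ge1),
\]
with $q_k(M):=0$ for $k>\operatorname{rank}M$. A \emph{law} is a probability
measure, on $[0,\infty)$ unless stated otherwise. We set
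$m_j(\eta):=\int t^j\eta(dt)$ and $p_\eta:=1-\eta(\{0\})$. The symbol
$\boxtimes$ denotes free multiplicative convolution, $\MP(\gamma)$ is the
mean-one Marchenko--Pastur law of ratio $\gamma$, and $\mathrm{Dil}_c$ is
dilation by $c$. \emph{All limits of random quantities, including weak limits
$\Rightarrow$, are in probability.}

\section{Resampling Model and Assumptions}

\subsection{Particles and weights}

The particles are $x_i=\Sigma^{1/2}z_i$, $1\le i\le N$, where
$\Sigma=\Sigma_N\succeq0$ is a deterministic $d\times d$ matrix. The entries of
$Z=[z_1,\dots,z_N]$ are independent copies of a fixed real variable with mean
$0$, variance $1$ and fourth moment $\kappa<\infty$. The weight vector $w$ is a
probability vector independent of $Z$, possibly deterministic. Put
$\lambda_i:=Nw_i$.

\subsection{Counts and second-moment matrices}

Both schemes start from a splitting $\lambda_i=K_i+U_i$:
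\[
  (K_i,U_i)=
  \begin{cases}
    (0,\ \lambda_i) & \text{for multinomial resampling},\\
    (\lfloor\lambda_i\rfloor,\ \lambda_i-\lfloor\lambda_i\rfloor)
      & \text{for residual resampling}.
  \end{cases}
\]
In either case $R:=\sum_iU_i$ is an integer. The counts are $n_i=K_i+T_i$,
where, given $w$ and $Z$, the vector $\bm T$ records $R$ independent draws with
probabilities $U_i/R$. If $R=0$ then $\bm T=0$, and we read $U_i/R$ as $0$.

For $D=\diag(t_1,\dots,t_N)\succeq0$ write
\[
  S(D):=\frac1N\sum_it_i\,x_ix_i^\top .
\]
The matrices before and after resampling are $S_w:=S(\diag(\lambda_i))$ and
$S_r:=S(\diag(n_i))$. Both diagonals have trace $N$ and are independent of $Z$.

\subsection{Asymptotic assumptions}

\begin{itemize}
  \item[(B1)] $d/N\to c\in(0,\infty)$.
  \item[(B2)] $\pi_N:=\frac1N\sum_i\delta_{(K_i,U_i)}\Rightarrow\pi$, a
    deterministic law on $\mathbb{Z}_{\ge0}\times[0,\infty)$. With
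    $(K,U)\sim\pi$ and $\rho:=\mathcal{L}(K+U)$, we have
    $\frac1N\sum_i\lambda_i^2\to r_2:=m_2(\rho)<\infty$.
  \item[(B3)] $\mu_{\Sigma}\Rightarrow H$ and
    $\sup_N\|\Sigma\|_{\mathrm{op}}<\infty$. We write $a_1:=m_1(H)$.
\end{itemize}
Conditions (B1) and (B3) are (A3) and (A5) of~\cite{SL}. Condition (B2) is
their (A4) for multinomial resampling, where $\pi=\delta_0\otimes\rho$, and
their (A4R) for residual resampling, where $U\in[0,1]$.

\section{Finite-Sample Identities and Inequalities}

In the first two lemmas $D$ is deterministic and $S=S(D)$.

\begin{lemma}[Expected determinant]
\label{lem:mean}
Identity \eqref{eq:mean} holds for every $k\ge0$.
\end{lemma}

\begin{lemma}[Comparison with the expected determinant]
\label{lem:logdet}
For every $y>0$,
\[
  \E\left|\log\frac{\det(I+yS)}{\E\det(I+yS)}\right|
  \le y\,\frac{\tr D}{N}\sqrt{(\kappa+1)\tr\Sigma^2}.
\]
\end{lemma}

\begin{lemma}[Generating function of the counts]
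\label{lem:count}
For both schemes, all weights and every $s\in(0,1)$,
\[
  \E\bigg[\,\Big|\frac1N\sum_is^{n_i}-\frac1N\sum_is^{K_i}e^{-(1-s)U_i}\Big|
  \ \bigg|\ w\bigg]\le\frac1{2\sqrt N}+\frac1N .
\]
\end{lemma}

The last bound does not involve $R$, so it covers all regimes of residual
resampling at once.

\section{The Spectral Map and Coefficient Ratios}

\begin{defi}[Spectral map~\cite{SL}]
For a law $\eta$, the law $\Tc(\eta)$ is given by
\begin{equation}
  c\,\Tc(\eta)+(1-c)\delta_0=\mathrm{Dil}_c\big(\eta\boxtimes\MP(1/c)\big).
  \label{eq:Tc}
\end{equation}
\end{defi}

We describe a law $\eta$ through the continuous function
\[
  \varphi_\eta(y):=\int\frac{yt}{1+yt}\,\eta(dt),\qquad y>0.
\]
Unless $\eta=\delta_0$, this is an increasing bijection from $(0,\infty)$ onto
$(0,p_\eta)$. Set $Q_\eta(\theta):=1/\varphi_\eta^{-1}(\theta)$ for
$0<\theta<p_\eta$, and $Q_\eta(\theta):=0$ for all other $\theta>0$. For every
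law $\eta$ and all $y,\theta>0$,
\begin{equation}
  \operatorname{sign}\big(yQ_\eta(\theta)-1\big)
  =\operatorname{sign}\big(\varphi_\eta(y)-\theta\big).
  \label{eq:sign}
\end{equation}

\begin{lemma}[Product form of the limit]
\label{lem:target}
For any laws $H$ and $\eta$, the law $\mu=H\boxtimes\Tc(\eta)$ satisfies
\begin{equation}
  Q_\mu(\theta)=c\theta\,Q_H(\theta)\,Q_\eta(c\theta),\qquad\theta>0.
  \label{eq:product}
\end{equation}
\end{lemma}

\begin{lemma}[Coefficient ratios determine the spectrum]
\label{lem:ratio}
Let $M_N\succeq0$ have size $\ell=\ell(N)\to\infty$, and let
$P_N(y)=\sum_{k=0}^{\ell}q_1\cdots q_k\,y^k$, where
$q_1\ge\dots\ge q_\ell\ge0$ depend on $N$. Both $M_N$ and $P_N$ may be random.
Put $q_k:=0$ for $k>\ell$, and suppose that
\begin{equation}
  \frac1\ell\log\frac{\det(I+yM_N)}{P_N(y)}\to0\qquad\text{for every }y>0.
  \label{eq:close}
\end{equation}
Then, for a deterministic law $\eta$, the following are equivalent:
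\begin{itemize}
  \item[(a)] $\mu_{M_N}\Rightarrow\eta$;
  \item[(b)] $q_k\to Q_\eta(\theta)$ for every deterministic sequence $k=k(N)$
    with $k/\ell\to\theta\in(0,\infty)$.
\end{itemize}
\end{lemma}

\section{Count Laws and the Limiting Spectral Distribution}

\begin{theo}[Resampling limit theorem]
\label{thm:main}
Assume (B1)--(B3), for either scheme. Let $\nu$ be the law of $K+P_U$, where
$P_U$ is $\Poi(U)$ conditionally on $(K,U)$.
\begin{itemize}
  \item[(i)] \emph{Count law.} Under (B2) alone,
    \[
      \nu_N:=\frac1N\sum_i\delta_{n_i}\Rightarrow\nu,\qquad
      \frac1N\sum_in_i^2\to m_2(\nu)=r_2+\E U .
    \]
    For multinomial resampling, $\nu=\operatorname{MixPoi}(\rho)$ and $\E U=1$.
  \item[(ii)] \emph{Spectrum.}
    \[
      \mu_{S_r}\Rightarrow H\boxtimes\Tc(\nu),\qquad
      \mu_{S_w}\Rightarrow H\boxtimes\Tc(\rho).
    \]
    The first limit has mass $1-\min(p_H,p_\nu/c)$ at zero. For $\Sigma=I$ the
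    limits are $\Tc(\nu)$ and $\Tc(\rho)$.
  \item[(iii)] \emph{Moments.} Both $\frac1d\tr S_w$ and $\frac1d\tr S_r$ tend
    to $a_1$, and
    \[
      \tfrac1d\tr S_w^2\to m_2(H)+c\,a_1^2r_2,\qquad
      \tfrac1d\tr S_r^2\to m_2(H)+c\,a_1^2(r_2+\E U).
    \]
    The second-moment cost of resampling is thus $c\,a_1^2\,\E U$.
  \item[(iv)] \emph{Classification.} For residual resampling with
    $\rho=\delta_1$, put $\alpha:=\E U\in[0,1]$. Then
    \[
      \pi=(1-\alpha)\delta_{(1,0)}+\alpha\delta_{(0,1)},\qquad
      \nu=(1-\alpha)\delta_1+\alpha\Poi(1),
    \]
    so $p_\nu=1-\alpha/e$ and the cost is $c\,a_1^2\alpha$. Every
    $\alpha\in[0,1]$ arises from weights with $\max_i\lambda_i<2$ that satisfy
    (B2) for both schemes.
\end{itemize}
\end{theo}

\section{Discussion and Limitations}

Free probability enters only in Lemma~\ref{lem:target}, where it translates the
symbol $H\boxtimes\Tc(\eta)$ in the statement into formula \eqref{eq:product}.
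The convergence argument uses real variables throughout, and it applies to any
nonnegative diagonal of trace $N$ that is independent of $Z$ and has a limiting
law.

As in~\cite{SL}, the weights must be independent of the particles. The method
concerns the empirical spectral law and its moments, and it does not locate
individual extreme eigenvalues. The finite-sample comparisons of~\cite{SL} and
its further results on rank, spectral gaps and edges are separate from
\eqref{eq:framework}, and we do not reprove them.

\section{Conclusion}

The product structure of the resampled spectrum is already present at finite
$N$, in the coefficients of the expected determinant. It passes to the
eigenvalues through one telescoping estimate and one monotonicity argument,
which are the same for both schemes and for every population.

\clearpage
\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}

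Section~\ref{sec:tools} states the standard facts that we quote. The remaining
sections prove the lemmas and the theorem in the order of their statement.

\setcounter{section}{-1}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thesectiondis}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}

\section{Tool Inventory}
\label{sec:tools}

\textbf{Tool S.1 (Newton's inequalities \cite[Theorem~51]{HLP}).}
For $M\succeq0$ and $k\ge1$ we have
$k\,e_k(M)^2\ge(k+1)\,e_{k-1}(M)\,e_{k+1}(M)$. Hence $k\,q_k(M)$, and also
$q_k(M)$, is nonincreasing in $k$.

\textbf{Tool S.2 (Continuity theorems; \cite[Ch.~XIII]{Fel},
\cite[Lemma~2.3]{AFPU}).}
Let $\eta_N$ be laws and $\eta$ a deterministic law. Then
$\eta_N\Rightarrow\eta$ is equivalent to each of the following:
$\int s^t\eta_N(dt)\to\int s^t\eta(dt)$ for all $s\in(0,1)$; and
$\varphi_{\eta_N}(y)\to\varphi_\eta(y)$ for all $y>0$. The equivalences also
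hold in probability, because each of the families $t\mapsto s^t$ and
$t\mapsto(1+yt)^{-1}$ spans a dense subspace of $C_0[0,\infty)$.

\textbf{Tool S.3 (Analytic description of $\boxtimes$;
\cite[Corollary~6.6]{BV}, \cite{Bel}; see \cite[Section~2.4.3]{AFPU}).}
The $S$-transform of a law $\eta\ne\delta_0$ is
$\mathcal S_\eta(-\theta)=(1-\theta)/(\theta Q_\eta(\theta))$ for
$0<\theta<p_\eta$. One has $p_{\eta\boxtimes\zeta}=\min(p_\eta,p_\zeta)$ and
$\mathcal S_{\eta\boxtimes\zeta}=\mathcal S_\eta\mathcal S_\zeta$ on
$(-p_{\eta\boxtimes\zeta},0)$. Also
$\mathcal S_{\MP(\gamma)}(-\theta)=1/(1-\gamma\theta)$ and
$p_{\MP(\gamma)}=\min(1,1/\gamma)$. In terms of $Q$, for all laws $\eta,\zeta$
and $0<\theta<1$,
\begin{equation}
  Q_{\eta\boxtimes\zeta}(\theta)
    =\frac{\theta}{1-\theta}\,Q_\eta(\theta)Q_\zeta(\theta),\qquad
  Q_{\MP(\gamma)}(\theta)=\frac{1-\theta}{\theta}\,(1-\gamma\theta)_+ .
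  \label{eq:boxtimes}
\end{equation}

\section{Proof of Lemma~\ref{lem:mean} (Expected determinant)}

The matrix $S$ has the same nonzero eigenvalues as
$\frac1ND^{1/2}Z^\top\Sigma ZD^{1/2}$. Summing the principal minors of the
latter and applying the Cauchy--Binet formula gives
\[
  e_k(S)=N^{-k}\sum_{|J|=k}\Big(\prod_{i\in J}t_i\Big)
  \sum_{|L|=|L'|=k}\det Z_{LJ}\,\det\Sigma_{LL'}\,\det Z_{L'J}.
\]
Distinct squarefree monomials in the entries of $Z$ are orthonormal. Hence
$\E[\det Z_{LJ}\det Z_{L'J}]$ equals $k!$ if $L=L'$ and $0$ otherwise, which
gives \eqref{eq:mean}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:logdet} (Comparison with the expected
determinant)}

For a deterministic symmetric matrix $B$ we have $\E\,z_i^\top Bz_i=\tr B$ and
\begin{equation}
  \operatorname{Var}(z_i^\top Bz_i)
  =2\sum_{j\ne l}B_{jl}^2+(\kappa-1)\sum_jB_{jj}^2\le(\kappa+1)\tr B^2 .
  \label{eq:quad}
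\end{equation}
Let $\E_{>i}$ denote integration over $z_{i+1},\dots,z_N$, and put
$F_i:=\E_{>i}\det(I+yS)$. These integrals are finite, since the determinant has
degree at most two in each column. We must bound $\E|\log F_N-\log F_0|$.

The matrix $A_i:=I+\frac yN\sum_{j\ne i}t_jx_jx_j^\top\succeq I$ does not
involve $z_i$, and
\[
  \det(I+yS)=\det A_i\cdot\Big(1+\frac{yt_i}{N}\,x_i^\top A_i^{-1}x_i\Big).
\]
Integrating over the later columns, and then over $z_i$, gives
\[
  F_i=\gamma_i\,(1+z_i^\top B_iz_i),\qquad F_{i-1}=\gamma_i\,(1+\tr B_i),
\]
where
\[
  \gamma_i:=\E_{>i}\det A_i,\qquad
  B_i:=\frac{yt_i}{N}\,\Sigma^{1/2}\,
  \frac{\E_{>i}\big[(\det A_i)A_i^{-1}\big]}{\gamma_i}\,\Sigma^{1/2}
\]
depend only on $z_1,\dots,z_{i-1}$. The middle factor of $B_i$ is a weighted
average of matrices between $0$ and $I$. Hence
$0\preceq B_i\preceq\frac{yt_i}N\Sigma$, and so
$\tr B_i^2\le(yt_i/N)^2\tr\Sigma^2$. The function $u\mapsto\log(1+u)$ is
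$1$-Lipschitz on $[0,\infty)$, so \eqref{eq:quad}, applied conditionally on
$z_1,\dots,z_{i-1}$, yields
\[
  \E|\log F_i-\log F_{i-1}|\le\E\big|z_i^\top B_iz_i-\tr B_i\big|
  \le\frac{yt_i}{N}\sqrt{(\kappa+1)\tr\Sigma^2}.
\]
Summing over $i$ proves the lemma. \hfill$\square$

\section{Proof of Lemma~\ref{lem:count} (Generating function of the counts)}

Condition on $w$. If $R=0$ the two sums are equal. Otherwise put
$v_i:=(1-s)U_i/R$, so that $\sum_iv_i\le1$. Independence of the draws gives,
for $i\ne j$,
\[
  \E s^{T_i}=(1-v_i)^R,\qquad
  \E s^{T_i+T_j}=(1-v_i-v_j)^R\le\E s^{T_i}\,\E s^{T_j}.
\]
Thus the variables $s^{n_i}\in[0,1]$ have nonpositive covariances, and their
average has variance at most $1/(4N)$.

For $v\in[0,1]$ we have $1-v^2\le(1-v)e^v\le1$. Taking $R$th powers and using
Bernoulli's inequality,
\[
  0\le e^{-Rv}-(1-v)^R\le Rv^2e^{-Rv}\le v .
\]
The mean of $\frac1N\sum_is^{n_i}$ is therefore within
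$\frac1N\sum_iv_i\le\frac1N$ of $\frac1N\sum_is^{K_i}e^{-(1-s)U_i}$.
\hfill$\square$

\section{Proof of Lemma~\ref{lem:target} (Product form of the limit)}

Let $\sigma:=\eta\boxtimes\MP(1/c)$ and $\tau:=\Tc(\eta)$. Every function $Q$
vanishes on $[1,\infty)$, so \eqref{eq:boxtimes} gives
$Q_\sigma(\theta)=(1-\theta/c)_+Q_\eta(\theta)$ for all $\theta>0$. Equation
\eqref{eq:Tc} gives $c\,\varphi_\tau(y)=\varphi_\sigma(cy)$. Inverting,
\[
  Q_\tau(\theta)=c\,Q_\sigma(c\theta)=c\,(1-\theta)_+\,Q_\eta(c\theta).
\]
Applying \eqref{eq:boxtimes} to $H\boxtimes\tau$ now gives \eqref{eq:product}.
\hfill$\square$

\emph{Remark.} The last display also recovers the fixed-point description of
$\Tc$ in~\cite{SL} on the negative axis. For $\eta\neq\delta_0$, put $z=-1/y$
and $\theta=\varphi_\tau(y)$. The Stieltjes transform of $\tau$ at $z$ is
$m=y(1-\theta)$, and the display reads $\varphi_\eta(cm)=c\theta=c(1+zm)$.
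Dividing by $cm$ gives $z=-1/m+\int t(1+ctm)^{-1}\eta(dt)$.

\section{Proof of Lemma~\ref{lem:ratio} (Coefficient ratios)}

Put $f_N(y):=\frac1\ell\#\{k:yq_k>1\}$ and $g_N:=\varphi_{\mu_{M_N}}$. Both
functions are nondecreasing with values in $[0,1]$, and
\[
  \int_0^yf_N(v)\frac{dv}v=\frac1\ell\log\prod_{k}\max(1,yq_k),\qquad
  \int_0^yg_N(v)\frac{dv}v=\frac1\ell\log\det(I+yM_N).
\]
Since the $q_k$ are nonincreasing, the product is the largest of the $\ell+1$
terms of $P_N(y)$. It thus lies between $P_N(y)/(\ell+1)$ and $P_N(y)$, and
\eqref{eq:close} gives
\[
  \int_a^b\big(f_N(v)-g_N(v)\big)\frac{dv}v\to0\qquad(0<a<b).
\]
Suppose that one of $f_N,g_N$ converges pointwise to $\varphi_\eta$. By bounded
convergence, the integrals of both over $[a,b]$ converge to that of
$\varphi_\eta$. The value of a nondecreasing function at $y$ lies between its
$dv/v$-averages over $[ye^{-\varepsilon},y]$ and $[y,ye^{\varepsilon}]$. As
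$\varphi_\eta$ is continuous and $\varepsilon$ is arbitrary, the other function
also converges pointwise to $\varphi_\eta$. By Tool~S.2, (a) is therefore
equivalent to pointwise convergence $f_N\to\varphi_\eta$.

Finally, $yq_k>1$ holds exactly when $f_N(y)\ge k/\ell$. So
$f_N\to\varphi_\eta$ means that, for all $y>0$ and $k/\ell\to\theta>0$,
\[
  \mathbb P(q_k>1/y)\to
  \begin{cases}1&\text{if }\theta<\varphi_\eta(y),\\
               0&\text{if }\theta>\varphi_\eta(y).\end{cases}
\]
By \eqref{eq:sign} the two cases are $Q_\eta(\theta)>1/y$ and
$Q_\eta(\theta)<1/y$. This is statement (b). \hfill$\square$

\section{Proof of Theorem~\ref{thm:main} (Resampling limit theorem)}

\textbf{Scheff\'e's argument.} We use the following observation in (i) and
(iii). For random laws $\zeta_N$, a deterministic law $\zeta$ and
$\sigma$-fields $\mathcal F_N$,
\begin{equation}
  \text{if }\ \zeta_N\Rightarrow\zeta\ \text{ and }\
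  \E[m_j(\zeta_N)\mid\mathcal F_N]\to m_j(\zeta)<\infty,
  \ \text{ then }\ m_j(\zeta_N)\to m_j(\zeta).
  \label{eq:scheffe}
\end{equation}
To see this, let $Y_N:=m_j(\zeta_N)-m_j(\zeta)$. Testing weak convergence on
$\min(t^j,C)$ for large $C$ shows that the negative part $Y_N^-$ tends to $0$.
It is bounded by $m_j(\zeta)$, so $\E Y_N^-\to0$. Since $|Y_N|=Y_N+2Y_N^-$, we
get $\E[|Y_N|\mid\mathcal F_N]\to0$, and the conditional Markov inequality
gives $Y_N\to0$.

\medskip
\textbf{Part (i).} The function $(k,u)\mapsto s^ke^{-(1-s)u}$ is bounded and
continuous. Lemma~\ref{lem:count} and (B2) therefore give
\[
  \int s^t\nu_N(dt)\to\E\big[s^Ke^{-(1-s)U}\big]=\int s^t\nu(dt),
\]
so $\nu_N\Rightarrow\nu$ by Tool~S.2. Since $0\le U_i\le\lambda_i$, the
second-moment condition in (B2) supplies uniform integrability. Hence
$R/N\to\E U$ and $m_1(\nu)=m_1(\rho)=\E(K+U)=1$. Moreover
$\sum_iU_i^2/R\le\max_iU_i\le(\sum_i\lambda_i^2)^{1/2}=O_{\mathbb P}(\sqrt N)$,
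so
\[
  \E[m_2(\nu_N)\mid w]
  =\frac1N\sum_i\Big(\lambda_i^2+U_i-\frac{U_i^2}{R}\Big)
  \to r_2+\E U=m_2(\nu).
\]
Now \eqref{eq:scheffe} gives $m_2(\nu_N)\to m_2(\nu)$. For multinomial
resampling, $K=0$ and $U\sim\rho$.

\medskip
\textbf{Part (ii).} Let $(D,\eta)$ be either $(\diag(n_i),\nu)$ or
$(\diag(\lambda_i),\rho)$, so that $\mu_D\Rightarrow\eta$. Put $S:=S(D)$ and
$\mu:=H\boxtimes\Tc(\eta)$, and let $k/d\to\theta>0$.

By Tool~S.1, Lemma~\ref{lem:ratio} applies to $M_N=\Sigma$ and to $M_N=D$ with
$P_N(y)=\det(I+yM_N)$. Since $k/N\to c\theta$, it gives
$q_k(\Sigma)\to Q_H(\theta)$ and $q_k(D)\to Q_\eta(c\theta)$.

Now take $M_N=S$ and $P_N(y)=\E[\det(I+yS)\mid D]$. As $D$ is independent of
$Z$, Lemmas~\ref{lem:mean} and~\ref{lem:logdet} apply conditionally on $D$. By
Lemma~\ref{lem:logdet} and $\tr D=N$, condition \eqref{eq:close} holds with mean
absolute error at most $y\sqrt{\kappa+1}\,\|\Sigma\|_{\mathrm{op}}/\sqrt d$. By
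Lemma~\ref{lem:mean}, the coefficient ratios of $P_N$ are
\[
  q_k=q_k(\Sigma)\cdot\frac{k\,q_k(D)}{N}.
\]
Both factors are nonincreasing in $k$ by Tool~S.1, and Lemma~\ref{lem:target}
shows that
\[
  q_k\to c\theta\,Q_H(\theta)\,Q_\eta(c\theta)=Q_\mu(\theta).
\]
Lemma~\ref{lem:ratio} gives $\mu_S\Rightarrow\mu$. Since $Q_\mu$ is positive
exactly on $(0,p_\mu)$, formula \eqref{eq:product} also gives
$p_\mu=\min(p_H,p_\eta/c)$.

\medskip
\textbf{Part (iii).} We first compute the moments of $\mu$. For a law
$\zeta\ne\delta_0$ put $h_\zeta(\theta):=\theta Q_\zeta(\theta)$. If
$\theta=\varphi_\zeta(y)$, then
$h_\zeta(\theta)=\theta/y=\int t(1+yt)^{-1}\zeta(dt)$. Letting $y\downarrow0$,
monotone convergence gives $h_\zeta(0+)=m_1(\zeta)$. When this is finite, it
also gives
\[
  \frac{m_1(\zeta)-h_\zeta(\theta)}{\theta}
  =\frac1{h_\zeta(\theta)}\int\frac{t^2}{1+yt}\,\zeta(dt)
  \to\frac{m_2(\zeta)}{m_1(\zeta)}\in(0,\infty].
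\]
Formula \eqref{eq:product} says that $h_\mu(\theta)=h_H(\theta)h_\eta(c\theta)$.
Comparing values and right derivatives at $0$, and using $m_1(\eta)=1$, we
obtain
\[
  m_1(\mu)=a_1,\qquad m_2(\mu)=m_2(H)+c\,a_1^2\,m_2(\eta).
\]
If $H=\delta_0$, then $\mu=\delta_0$ and these formulas hold trivially.

On the matrix side, $\E[m_1(\mu_S)\mid D]=\frac1d\tr\Sigma\to a_1$. The
expectation $\E(x_i^\top x_j)^2$ equals $\tr\Sigma^2$ for $i\ne j$, and equals
$(\tr\Sigma)^2+O(d)$ for $i=j$ by \eqref{eq:quad}. Since $\tr D=N$,
\[
  \E[m_2(\mu_S)\mid D]
  =\frac{\tr\Sigma^2}{d}+m_2(\mu_D)\,\frac{(\tr\Sigma)^2+O(d)}{dN}
  \to m_2(\mu),
\]
where $m_2(\mu_D)\to m_2(\eta)$ by (i) or (B2). Part (ii) and
\eqref{eq:scheffe} complete the proof of (iii).

\medskip
\textbf{Part (iv).} Here we follow~\cite{SL}, merging its three examples into
one. If $K+U=1$ with $K$ an integer and $U\in[0,1]$, then $(K,U)$ is $(1,0)$ or
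$(0,1)$. This gives $\pi$, and the other formulas follow from (i) and (iii).

Given $\alpha\in[0,1]$, choose integers $0\le j_N<N$ with $j_N/N\to\alpha$.
Choose $\varepsilon_N\in(0,1)$ tending to $0$ such that
$\beta_N:=j_N\varepsilon_N/(N-j_N)<1$; for $N\ge2$ the choice
$\varepsilon_N=1/N$ always works. Set $j_N$ of the $\lambda_i$ equal to
$1-\varepsilon_N$ and the others equal to $1+\beta_N$. Then
\[
  \sum_i\lambda_i=N,\qquad\max_i\lambda_i<2,\qquad
  \frac1N\sum_i(\lambda_i-1)^2=\varepsilon_N\beta_N\to0,
\]
so $\rho=\delta_1$ and $\frac1N\sum_i\lambda_i^2\to1$. Exactly $j_N$ of the
integer parts are $0$ and the rest are $1$. For residual resampling this gives
$\pi_N\Rightarrow(1-\alpha)\delta_{(1,0)}+\alpha\delta_{(0,1)}$.

The uniform, endpoint and interior examples of~\cite{SL} are the cases $j_N=0$,
$(j_N,\varepsilon_N)=(N-1,1/N)$ and $0<\alpha<1$. If $j_N/N$ oscillates, the
same construction has different limits along different subsequences.
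\hfill$\square$

\end{document}
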